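# Sparse Linear Bandits with Fixed Sparsity Support: Which Action Sets Escape the Ambient Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy linear bandits whose loss vectors, stochastic or adversarial, vanish outside an unknown set of $s$ coordinates out of $d$. On the hypercube the regret is known to be $\widetilde O(s\sqrt T)$, because the learner can search for new coordinates while exploiting those already found. We ask which other action sets allow this, and answer the question for all unconditional convex bodies. We introduce the *cap dimension* of a body, the value of a covering problem on its near-optimal caps. It determines the minimax regret up to a factor $O(s\log(2dT))$, for every horizon and in both regimes. For bodies generated by matroids, matchings and other $k$-extendible systems with fixed $k$, we find the minimax regret up to a factor $O(\sqrt{\log(2dT)})$. On a matroid of rank $r$ the rate is $\sqrt T\sum_{n\le \min(s,r)}\sqrt{\rho_n}$, capped at $T$, where $\rho_1\ge\rho_2\ge\cdots$ are the densities of the principal partition. This rate is attained without knowing $s$.

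## 1 INTRODUCTION

In a linear bandit, a learner repeatedly picks a vector from an action set $\mathcal A\subset\mathbb R^d$ and sees only a noisy value of a linear loss. When $d$ is large, one hopes that only $s\ll d$ coordinates affect the loss and that the regret scales with $s$. In general this hope fails: the worst-case stochastic regret is $\widetilde\Theta(\sqrt{sdT})$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020).

The hypercube is an exception. There, regret $\widetilde O(s\sqrt T)$ was obtained by Lattimore et al. (2015) for stochastic losses, and by Jang, Tran and Cesa-Bianchi (2026) for adversarial losses with a fixed support. Both algorithms put random signs on the unidentified coordinates while optimizing the identified ones. Jang et al. carried this simultaneous exploration over to stochastic bandits on $l_p$-balls, where the two tasks share a norm budget, and obtained regret of order $T^{(p+2)/(2p+2)}$.

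It is not clear from these results what makes the hypercube special. It cannot be the absence of curvature, since the $l_1$-ball is also a polytope and has regret of order $\sqrt{dT}$. Nor is it the existence of a well-conditioned exploration distribution (Hao et al., 2020). This leads to our question:

*Which property of an action set lets the learner search for the support while exploiting it, and what quantity takes the place of $d$ in the regret?*

**Main contributions.** We consider unconditional convex bodies, that is, those invariant under sign changes of the coordinates. Complete proofs are in the appendix.

- We define the cap dimension $\kappa_s(\delta)\in[1,d]$. The stochastic and adversarial minimax regrets both equal $\sup_\delta\min\{T\delta,\sqrt{T\kappa_s(\delta)}\}$ up to a factor $O(s\log(2dT))$ (Theorem 2.4). This gives a necessary and sufficient condition for escaping the ambient dimension (Corollary 2.5).
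- We compute the invariant in examples (Proposition 2.6). On the $l_p$-ball with $p\ge2$ it is $d^{2/p}$. Bodies within a factor two of the hypercube realize every regret exponent in $(1/2,2/3]$. One extra relevant coordinate can raise the regret from $\widetilde O(s\sqrt T)$ to $\Omega(\sqrt{dT})$.
- When the active coordinates must form an independent set of a matroid, a matching, or a similar structure, we remove the factor $s$ between the bounds (Theorems 3.1 and 3.2).

**Technical challenges.** On the hypercube, the search runs at full strength whatever the learner exploits. On a general body, the room left for searching depends on the cap in which the learner plays, and an adversary can keep moving that cap. Section 2 handles this with one exploration distribution that is cheap against all possible losses at once.

In Section 3, exploiting one coordinate can block the search on many others. The blocked coordinates must then be treated as if they were relevant, and their cost must be controlled without knowing $s$.

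**Notations.** We write $[d]=\{1,\dots,d\}$, $e_i$ for the standard basis vectors, $\mathcal B_p$ for the unit $l_p$-ball, and $\|v\|_M^2=v^\top Mv$. The vector $v^I\in\mathbb R^d$ agrees with $v$ on $I$ and is zero elsewhere, and $v(I)=\sum_{i\in I}v_i$. Expectation given the history before round $t$ is $\mathbb E_t$. Constants in $O(\cdot)$ and $\asymp$ are universal, and tildes hide logarithms of $d$ and $T$.

**Related Work.** Table 1 lists the closest bounds. Appendix A discusses them and credits the techniques we borrow.

| Source | Action set | Losses | Regret |
|---|---|---|---|
| Abbasi-Yadkori et al. (2012) | any | Stoc | $\widetilde O(\sqrt{sdT})$ |
| Lattimore et al. (2015) | $\mathcal B_\infty$ | Stoc | $\widetilde O(s\sqrt T)$ |
| Hao et al. (2020) | any spanning set | Stoc | $\widetilde O((sT/C_{\min})^{2/3})$ |
| Jang et al. (2026) | $\mathcal B_\infty$ | Adv, no noise | $\widetilde O(s\sqrt T)$ |
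| Jang et al. (2026) | $\mathcal B_p$, $p>2$ | Stoc | $\widetilde O\big(s^{\frac{p^2}{p^2-1}}d^{\frac1{p+1}}T^{\frac{p+2}{2p+2}}\big)$ |
| Section 2 | any unconditional body | both | $\Omega(\Lambda_s(T))$ and $\widetilde O(s\Lambda_s(T))$ |
| Section 3 | $k$-extendible, $k$ fixed | both | $\widetilde\Theta(\min\{T,W_s\sqrt T\})$ |

Table 1: Here $C_{\min}=\max_\nu\lambda_{\min}(\mathbb E_\nu aa^\top)$, with $\nu$ ranging over distributions on $\mathcal A$. The quantities $\Lambda_s$ and $W_s$ are defined in (2) and (3). The lower bounds in the last two rows hold for each individual action set.

## 2 SPARSE LINEAR BANDITS ON UNCONDITIONAL BODIES

Let $\mathcal A$ be an unconditional convex body, scaled so that $\max_{a\in\mathcal A}|a_i|=1$ for every $i$. Then $\mathcal B_1\subseteq\mathcal A\subseteq\mathcal B_\infty$, and shrinking coordinates toward zero preserves membership in $\mathcal A$. Let $\mathcal L=\{\ell:|\langle\ell,a\rangle|\le1\text{ for all }a\in\mathcal A\}$, which is also unconditional.

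An adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$ in advance. In round $t$ the learner plays $A_t\in\mathcal A$ and observes $y_t=\langle\ell_t,A_t\rangle+\epsilon_t$. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\langle\ell_t,A_t\rangle-\min_{a\in\mathcal A}\sum_{t=1}^T\langle\ell_t,a\rangle\le 2T .$$

**Assumption 1.** All $\ell_t$ are supported in one unknown set $S$ with $|S|\le s$, where $1\le s\le d$.

Let $R_s^{\rm adv}(T)$ be the minimax regret under Assumption 1 with independent standard Gaussian noise. Let $R_s^{\rm sto}(T)$ be the same quantity restricted to constant loss sequences. Our upper bounds only need $\epsilon_t$ to be 1-subgaussian given the past and the learner's current randomization, so they also cover noiseless feedback.

For $\theta\in\mathcal L$, let $\Delta_\theta(a)=\langle\theta,a\rangle-\min_{a'\in\mathcal A}\langle\theta,a'\rangle$. For $\delta\in(0,1]$, the *cap* $\{a\in\mathcal A:\Delta_\theta(a)\le\delta\}$ has coordinate widths
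$$\omega_i(\theta,\delta)=\max\{|a_i|:a\in\mathcal A,\ \Delta_\theta(a)\le\delta\}.$$
With $\nu$ ranging over distributions on $\mathcal A$, define
$$\kappa(\theta,\delta)=\min_{\nu:\ \mathbb E_\nu\Delta_\theta\le\delta}\ \ \max_{i:\ \theta_i=0}\ \frac{\omega_i(\theta,\delta)^2}{\mathbb E_\nu\,a_i^2}.\tag{1}$$
The numerator measures how much a near-optimal action can use coordinate $i$. The denominator measures how strongly that coordinate is probed when all of them must be probed on the same regret budget. The **cap dimension** and the associated rate are
$$\kappa_s(\delta)=\sup_{\theta\in\mathcal L,\ \|\theta\|_0<s}\kappa(\theta,\delta),\qquad \Lambda_s(T)=\sup_{0<\delta\le1}\min\Big\{T\delta,\ \sqrt{T\kappa_s(\delta)}\Big\}.\tag{2}$$

Mixing the points that attain the widths shows that $\kappa_s(\delta)\le d$. Taking $\theta=0$ shows that $\kappa_s(\delta)\ge\kappa_1(\delta)=1/C_{\min}\ge1$, so $\Lambda_s(T)\ge\sqrt T$. We write $\kappa_s^\star=\sup_\delta\kappa_s(\delta)$.

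**Proposition 2.1** (Lower bound from one cap)**.** *For every $\mathcal A$, $s$ and $T$, we have $R_s^{\rm sto}(T)\ge\Lambda_s(T)/11$.*

The proof hides a single small coordinate behind a known loss vector. We show next that, up to a factor $s\log(2dT)$, there is no other obstruction, even for adversarial losses.

### 2.1 Exponential Weights with Cap Exploration

The geometry enters through the following lemma. It replaces a distribution over sparse actions by one that performs almost as well on a given set $H$ and explores the coordinates outside $H$.

**Lemma 2.2** (Replacement)**.** *Let $\kappa=\kappa_s(\delta)$, $N=\lceil\log_2(4/\delta)\rceil$ and $|H|<s$. Let $\mu$ be a finitely supported distribution on $s$-sparse actions $u\in\mathcal A$. There is a finitely supported distribution $\nu$ on $\mathcal A$, invariant under sign changes outside $H$, such that:*

1. *$\langle\ell,\mathbb E_\nu a-\mathbb E_\mu u^H\rangle\le\delta$ for every $\ell\in\mathcal L$;*
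2. *the ratios $\varrho_i=\mathbb E_\mu u_i^2/\mathbb E_\nu a_i^2$, with $0/0=0$, satisfy $\max_{i\notin H}\varrho_i\le2\kappa$ and $\sum_{i\notin H}\varrho_i\le2\kappa sN$.*

The algorithm keeps weights on *hypotheses* $z=(V,u)$. Here $V\subseteq[d]$ has size $s$, and $u\in\mathcal A$ is supported in $V$ with coordinates in $(sT)^{-1}\mathbb Z$. Let $\mathcal Z$ be the set of hypotheses. Let $\nu_0$ be a sign-symmetrized minimizer of (1) at $\theta=0$, so that $\mathbb E_{\nu_0}aa^\top\succeq I/\kappa$.

---

**Algorithm 1** `CapEx`: Exponential Weights with Cap Exploration

**Input:** $s$, $\delta$ and $\kappa=\kappa_s(\delta)$.

**Initialize:** $\eta=1/(8\sqrt{\kappa T})$, $\gamma=s^2/(4T)$, and $p_1$ uniform on $\mathcal Z$.

For $t=1,\dots,T$:

1. Let $\pi_i=p_t(i\in V)$, and list the coordinates as $i_1,i_2,\dots$ by decreasing $\pi_i$. Put $H=\{i_1,\dots,i_{s-1}\}$. Say that $z=(V,u)$ *dissents* if $V\ne H\cup\{i_s\}$.
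2. Put $b(z)=u^H$ if $z$ dissents, and $b(z)=u$ otherwise. Put $\bar a_t=\mathbb E_{p_t}b(z)$ and $r=\mathbb E_{p_t}[u-b(z)]$.
3. Let $\mu$ be the law of $u$ under $p_t$ given dissent. Take $\nu$ from Lemma 2.2.
4. With probability $\gamma$, draw $A_t\sim\nu_0$. Otherwise draw $z\sim p_t$ and set $A_t=b(z)$; if this $z$ dissents, then with probability $1/2$ replace $A_t$ by a draw from $\nu$.
5. Play $A_t$ and set $\hat\ell_t=\Sigma_t^{-1}A_ty_t$, where $\Sigma_t=\mathbb E_tA_tA_t^\top$.
6. For every $z=(V,u)$, compute
$$c_t(z)=u-\bar a_t-\sum_{i\notin V}\frac{r_i}{1-\pi_i}e_i,\qquad X=\eta\langle c_t(z),\hat\ell_t\rangle,\qquad B=\eta^2\|c_t(z)\|^2_{\Sigma_t^{-1}},$$
and set $p_{t+1}(z)\propto p_t(z)\,(1-X+X^2/2)\,e^{B}$.

---

If $s=d$, no hypothesis dissents and step 3 is skipped. If $s<d$, every $\pi_i$ is below one because $p_t$ has full support.

**Theorem 2.3** (Regret upper bound of `CapEx`)**.** *Under Assumption 1, for $T\ge s^2$ and $\delta\in(0,1]$, Algorithm 1 satisfies*
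$$\mathrm{Reg}_T\le T\delta+O\Big(s\sqrt{\kappa_s(\delta)\,T}\,\log\frac{2dT}{\delta}\Big).$$

*Proof sketch of Theorem 2.3.* By Lemma 2.2(1), the learner's expected loss is at most that of $\bar a_t$ plus $\gamma+\delta$. The vectors $c_t(z)$ average to zero under $p_t$. For a hypothesis with the correct support, $\langle\ell_t,c_t(z)\rangle=\langle\ell_t,u-\bar a_t\rangle$. The usual potential argument therefore applies, with entropy $\widetilde O(s)$. Lemma 2.2(2) bounds the variance by $\widetilde O(s\kappa)$.

**Technical novelties.** The learner gives up the part $r$ of the average recommendation in order to make room for exploration. The last term of $c_t(z)$ charges $r_i$ only to hypotheses that declare coordinate $i$ irrelevant. This costs the correct hypothesis nothing, and it removes the need to identify the support.

The separate treatment of $i_s$ lets us use only caps whose normals have fewer than $s$ nonzero entries. Proposition 2.6(c) shows that allowing one more entry could lose a factor of order $\sqrt d$.

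### 2.2 The Characterization and Its Consequences

**Theorem 2.4** (Minimax regret of an unconditional body)**.** *There is a universal constant $C$ such that, for every $\mathcal A$, $s$ and $T$,*
$$\tfrac1{11}\Lambda_s(T)\le R_s^{\rm sto}(T)\le R_s^{\rm adv}(T)\le C\,s\log(2dT)\,\Lambda_s(T).$$

In particular, the regret is always $\widetilde O(s\sqrt{\kappa_s^\star T})$, while $\liminf_{T\to\infty} R_s^{\rm sto}(T)/\sqrt T\ge\sqrt{\kappa_s^\star}/11$. In this sense $\kappa^\star_s$ takes the place of $d$.

**Corollary 2.5** (Escaping the ambient dimension)**.** *In either regime, a family of unconditional bodies has minimax regret at most $\mathrm{poly}(s,\log(2dT))\sqrt T$ for all $s,T$ if and only if $\kappa_s(\delta)\le\mathrm{poly}(s,\log(2d/\delta))$ for all $s,\delta$.*

**Proposition 2.6** (Three examples)**.**

*(a) On $\mathcal B_p$ with $1\le p\le\infty$, we have $\kappa_s(\delta)=d^{\min\{1,2/p\}}$ for all $s$ and $\delta$.*

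*(b) For $2\le p<\infty$ and $d\ge2$, the body*
$$\mathcal D_p=\bigcup_{0\le b\le1}[\,b^p-1,\ 1-b^p\,]\times\big(b\,\mathcal B_\infty^{d-1}+(1-b)\,\mathcal B_1^{d-1}\big)$$
*contains $\frac12\mathcal B_\infty$ and has $\kappa_2(\delta)\asymp\min\{d,\delta^{-2/p}\}$. Its minimax regret for $s=2$ is therefore $\widetilde\Theta\big(\min\{\sqrt{dT},\,T^{(p+2)/(2p+2)}\}\big)$.*

*(c) For every $s<d$ there is a body with $\kappa_s^\star\le2$ and $\kappa_{s+1}^\star\ge d-s$.*

*Remark 1.* By (a), for $p\ge 2$ the regret on $\mathcal B_p$ is $\widetilde O(s\,d^{1/p}\sqrt T)$ and $\Omega(\min\{T,d^{1/p}\sqrt T\})$. The bound of Jang et al. (2026, Theorem 3.1) depends on $d$ and $T$ through the larger quantity $(d^{1/p}\sqrt T)^{p/(p+1)}T^{1/(p+1)}$. By (b), their exponent of $T$ is nevertheless the true one for a different body. Since $C_{\min}(\mathcal D_p)\ge1/4$ for every $p$, the order of $C_{\min}$ does not even determine the exponent.

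*Remark 2.* The factor $s$ in Theorem 2.4 cannot be reduced while keeping the rate $\Lambda_s$. By Section 3, the regret is $\widetilde\Theta(s\Lambda_s)$ on $\mathcal B_\infty$ when $T\ge s^2$, and $\widetilde\Theta(\Lambda_s)$ on $\mathcal B_1$.

## 3 SPARSE LINEAR BANDITS UNDER COMBINATORIAL CONSTRAINTS

We now find the dependence on $s$ for a class of bodies that includes both extremes of Remark 2. Let $\mathcal I$ be a family of subsets of $[d]$ that is closed under taking subsets and contains all singletons. It lists the sets of coordinates that may be active together. Put
$$\mathcal U=\{u\in\{-1,0,1\}^d:\operatorname{supp}u\in\mathcal I\},\qquad\mathcal A=\operatorname{conv}\mathcal U,\qquad P=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal I\}.$$

**Assumption 2.** There is an integer $k\ge1$ such that, for all $I,J\in\mathcal I$, some set $Y(I,J)\subseteq J\setminus I$ has $|Y(I,J)|\le k|I|$ and $I\cup(J\setminus Y(I,J))\in\mathcal I$.

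In words, inserting $I$ into $J$ displaces at most $k|I|$ elements. This holds for the $k$-extendible systems of Mestre (2006), by inserting one element at a time. Examples are matroids ($k=1$), matchings ($k=2$), intersections of $k$ matroids, and independent sets in graphs of maximum degree $k$.

The rate is governed by
$$W_s(x)=\max_{I\in\mathcal I,\ |I|\le s}\ \sum_{i\in I}x_i^{-1/2},\qquad W_s=\min_{x\in P}W_s(x).\tag{3}$$

The algorithm takes a positive vector $x\in P$, represented by a random *probe set* $J\in\mathcal I$ with $\mathbb P(i\in J)=x_i$. It uses the parameters
$$L=\log(4dT),\quad\lambda=\sqrt{L/(kT)},\quad w_i=x_i^{-1/2},\quad j(i)=\lfloor\log_2w_i\rfloor,\quad\eta_j=2^{-j}\lambda .$$

For $0\le j\le\max_ij(i)$, let $E_j=\{i:j(i)\ge j\}$, so that $E_0=[d]$. For a distribution $p$ on $\mathcal U$, let $p^{j}$ be the law of $u^{E_j}$. Write $Y(u,J)$ for $Y(\operatorname{supp}u,J)$. The regularizer and the *displacement charge* are
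$$\psi(p)=\sum_j\frac1{\eta_j}\sum_vp^j(v)\log\big(p^j(v)(2d)^{\|v\|_0}\big),\qquad \mathrm{ch}(u)=\mathbb E_J\,w\big(Y(u,J)\big).$$

---

**Algorithm 2** `DisCoE`: Displacement-Charged Coordinate Exploration

**Input:** $k$ and the law of $J$.

**Initialize:** $S_1=\varnothing$.

For $t=1,\dots,T$:

1. Let $p_t$ minimize $\psi(p)+\mathbb E_{u\sim p}\big[\sum_{\tau<t}\langle\hat\ell_\tau,u^{F_\tau}\rangle+32\lambda t\,\mathrm{ch}(u)\big]$.
2. Put $F_t=S_t\cup\{i:\mathbb P_{u\sim p_t,J}(i\in Y(u,J))>x_i/2\}$ and $\gamma_t=\sum_{i\in F_t}\eta_{j(i)}$.
3. If $\gamma_t>1/2$, the round is *idle*: play $0$, set $\hat\ell_t=0$ and $S_{t+1}=S_t$, and skip the remaining steps. Otherwise the round is *active*.
4. Order $F_t$ by decreasing $w_i$. Let $\mathrm{res}_i(q)$ be the squared $L^2(q)$ distance from $u_i$ to the span of the preceding coordinates in $F_t$. Among mixtures $q=(1-\gamma_t)p_t+\gamma_t\nu$, with $\nu$ a distribution on $\mathcal U$, let $q_t$ maximize $\sum_{i\in F_t}\eta_{j(i)}\log\mathrm{res}_i(q)$.
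5. Independently draw $U_t\sim q_t$, a probe set $J_t$, and uniform signs $\sigma_i$. Play
$$A_t=U_t^{F_t}+\sum_{i\in J_t\setminus(Y(U_t,J_t)\cup F_t)}\sigma_ie_i .$$
6. Set $\hat\ell_t=\Sigma_t^{-1}A_ty_t$, where $\Sigma_t=\mathbb E_tA_tA_t^\top$. Put
$$S_{t+1}=S_t\cup\Big\{i:\Big|\sum_{\tau\le t:\ i\notin F_\tau}\hat\ell_{\tau,i}\Big|>7w_i\sqrt{TL}\Big\}.$$

---

By Assumption 2, every action played lies in $\mathcal U$.

**Theorem 3.1** (Regret upper bound of `DisCoE`)**.** *Under Assumptions 1 and 2, Algorithm 2, which is not given $s$, satisfies*
$$\mathrm{Reg}_T\le72\,W_s(x)\sqrt{kT\log(4dT)} .$$

**Theorem 3.2** (Matching lower bound)**.** *Under Assumption 2, for all $s$ and $T$,*
$$R_s^{\rm sto}(T)\ge\frac1{70k}\min\{T,\ W_s\sqrt T\}.$$

*Proof sketch of Theorem 3.1.* Each coordinate outside $F_t$ is probed with probability at least $x_i/4$. Ignoring it until it crosses the threshold therefore costs $O(w_i\sqrt{TL})$. The coordinates in $F_t$ cost $O(\gamma_t)$ per round. The share of $\gamma_t$ due to blocked coordinates is cancelled by the displacement charge. The comparator's own charge is at most $kW_s(x)$.

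For matroids, $W_s$ has a closed form. We use the following statement of the principal partition (Fujishige, 1980). A loopless matroid with rank function $\mathrm{rk}$ has a chain $\varnothing=C_0\subset\dots\subset C_m=[d]$ with two properties:

- the densities $\rho^{(l)}=|C_l\setminus C_{l-1}|/(\mathrm{rk}\,C_l-\mathrm{rk}\,C_{l-1})$ are finite and decreasing in $l$;
- the vector $x^*$ equal to $1/\rho^{(l)}$ on $C_l\setminus C_{l-1}$ belongs to $P$.

The chain is obtained by repeatedly contracting the largest set of maximum size-to-rank ratio. Let $\rho_1\ge\dots\ge\rho_{\mathrm{rk}[d]}$ list each $\rho^{(l)}$ with multiplicity $\mathrm{rk}\,C_l-\mathrm{rk}\,C_{l-1}$.

**Corollary 3.3** (Matroids)**.** *For every loopless matroid and every $s$,*
$$W_s=W_s(x^*)=\sum_{n\le\min\{s,\,\mathrm{rk}[d]\}}\sqrt{\rho_n}.$$
*Hence `DisCoE` with $x^*$ is minimax optimal within a factor $O(\sqrt{\log(2dT)})$, simultaneously for all $s$ and in both regimes.*

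*Remark 3.* If at most $m$ coordinates may be active, then $W_s=\min\{s,m\}\sqrt{d/m}$. This runs from $\sqrt d$ on $\mathcal B_1$ to $s$ on $\mathcal B_\infty$. Forests in a simple planar graph have $\rho_1\le3$, so their regret is $\widetilde O(s\sqrt T)$, as on the hypercube. Matchings in a graph of maximum degree $D$ have $W_s\le s\sqrt{D+1}$, by probing a random color class of a $(D+1)$-edge-coloring.

*Remark 4.* Some hypothesis like Assumption 2 is needed. The body constructed for Proposition 2.6(c) comes from a family $\mathcal I$ with $W_{s+1}\le\sqrt2\,(s+1)$. Yet its regret at sparsity $s+1$ is $\Omega(\sqrt{(d-s)T})$ for large $T$.

**Technical novelties.** Algorithm 2 extends the simultaneous exploration of Jang et al. (2026) to coordinates that compete with each other. The set $F_t$ can grow, shrink, and be much larger than $s$. The displacement charge makes each action pay for the search it prevents, so the algorithm needs no bound on $s$.

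## 4 CONCLUSIONS

On an unconditional body, sparsity removes the ambient dimension exactly when caps with sparse normals allow all remaining coordinates to be probed together almost as well as individually. The cap dimension measures this. Under an exchange property, the minimax regret is given more precisely by the convex program (3).

Four limitations remain. The general characterization leaves a factor $s$, and closing it would require a finer invariant. Both algorithms use sign symmetry. Neither is claimed to run in polynomial time. Finally, the lower bounds need observation noise: without it, Jang et al. (2026) obtain $\widetilde O(\sqrt{sT})$ on $\mathcal B_2$ for large $T$.

---

## A Related Works

**Sparse linear bandits.** Hao et al. (2020) and Jang et al. (2022) bound the regret through a design on the whole action set, which leads to $T^{2/3}$ rates. Their lower bounds concern specially constructed sets. Hao et al. leave open how the shape of the set affects regret and whether $C_{\min}$ is the right measure. Theorem 2.4 settles this for unconditional bodies and fixed $s$, up to logarithms. Examples (b) and (c) adapt their idea of making informative actions costly. Thresholding random-sign estimates, as in Algorithm 2, comes from Lattimore et al. (2015) and Jang et al. (2026).

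**General complexity measures.** The decision-estimation coefficient (Foster et al., 2021) bounds regret for abstract model classes. Liu et al. (2025) extend it to environments with a fixed part and an adversarial part. Learning over support–action pairs is an instance of their aggregation idea. These frameworks leave a minimax problem over models to be evaluated for each action set. Our contribution is the explicit criterion (1), which involves only single coordinates. Designs restricted to near-optimal actions appear, for dense stochastic bandits, in Wagenmaker et al. (2021).

**Combinatorial bandits.** The general bounds of order $\sqrt{dT\log|\mathcal U|}$ (Cesa-Bianchi and Lugosi, 2012; Bubeck et al., 2012; Maiti et al., 2025) do not use sparsity of the losses. We know of no earlier rate for an unknown sparse support on general matroids or matchings.

**Borrowed techniques.** Algorithm 1 builds on exponential weights for linear bandits (Bubeck et al., 2012). It uses the quadratic truncation of Catoni (2012) and a variance bonus as in Bartlett et al. (2008). Algorithm 2 uses a nested entropy in the spirit of Martin et al. (2022), and a weighted form of the Kiefer–Wolfowitz (1960) argument. Its blocked set, and the greedy step in Section C.2, follow ideas from contention resolution (Chekuri et al., 2014; Feldman et al., 2016).

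## B Proof of Section 2

Let $\mathcal M=\operatorname{conv}\{(a,(a_i^2)_i):a\in\mathcal A\}$. This compact convex set consists of the moment vectors of distributions on $\mathcal A$. Each of its points comes from a finitely supported distribution. In particular, the minimum in (1) is attained by such a distribution.

### B.1 Proof of Proposition 2.1

Fix an algorithm, $\delta\in(0,1]$, and $\theta\in\mathcal L$ with $\|\theta\|_0<s$. Write $\kappa=\kappa(\theta,\delta)$ and $\omega_i=\omega_i(\theta,\delta)$. Let $a_\theta$ be a minimizer of $\langle\theta,\cdot\rangle$ supported in $\operatorname{supp}\theta$. If $\theta_i=0$, the point $(1-\delta)a_\theta+\delta e_i$ lies in the cap, so $\omega_i\ge\delta$.

Put $\delta'=\frac18\min\{\delta,\sqrt{\kappa/T}\}$ and $\theta'=(\delta'/\delta)\theta$. We find an instance with regret at least $\frac34T\delta'$. This suffices, since $3/32\ge1/11$.

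If the regret under $\theta'$ exceeds $T\delta'$, we are done. Otherwise the time-averaged law $\nu$ of the actions under $\theta'$ is feasible in (1). Hence some $i$ with $\theta_i=0$ has $\mathbb E_\nu a_i^2\le\omega_i^2/\kappa$.

Choose $\sigma\in\{\pm1\}$ so that the event $\mathcal E=\{\sigma\sum_tA_{t,i}\ge0\}$ has probability at least $1/2$ under $\theta'$. Let $\xi=4\delta'/\omega_i\le1/2$ and $\theta''=\theta'+\sigma\xi e_i$. This vector is $s$-sparse and lies in $\frac18\mathcal L+\frac12\mathcal L\subset\mathcal L$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\theta'},\mathbb P_{\theta''})=\tfrac12\xi^2T\,\mathbb E_\nu a_i^2\le 8T\delta'^2/\kappa\le\tfrac18 .$$
Pinsker's inequality gives $\mathbb P_{\theta''}(\mathcal E)\ge1/4$.

Since $\theta_i=0$, the cap contains a point whose $i$-th coordinate is $-\sigma\omega_i$. Therefore
$$\min_{a\in\mathcal A}\langle\theta'',a\rangle\le\min_{a\in\mathcal A}\langle\theta',a\rangle+\delta'-4\delta' ,$$
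and so $\Delta_{\theta''}(a)\ge3\delta'+\sigma\xi a_i$ for all $a\in\mathcal A$. The nonnegative sum $\sum_t\Delta_{\theta''}(A_t)$ is thus at least $3T\delta'$ on $\mathcal E$. Its expectation is at least $\frac34T\delta'$. ∎

### B.2 Proof of Lemma 2.2

First fix $\theta\in\mathcal L$ supported in $H$. Give an action $u$ the *level* $j$ if $j\ge0$ is the least integer with $\Delta_\theta(u)\le2^j\delta$. Since $\Delta_\theta\le2$, there are at most $N$ levels. Let $m_j$ be the $\mu$-mass of level $j$.

Let $\nu^{(j)}$ attain $\kappa(2^{-j}\theta,\delta)\le\kappa$. Then $\mathbb E_{\nu^{(j)}}\Delta_\theta\le2^j\delta$, and
$$u_i^2\le\kappa\,\mathbb E_{\nu^{(j)}}a_i^2\qquad\text{for all }i\notin H\text{ and all }u\text{ of level }j.\tag{4}$$
Let $\nu^\theta$ put mass $1/2$ on a minimizer of $\langle\theta,\cdot\rangle$ and mass $m_j/2$ on each $\nu^{(j)}$. Actions of level $j\ge1$ have gap above $2^{j-1}\delta$, so
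$$\mathbb E_{\nu^\theta}\Delta_\theta\le\sum_jm_j2^{j-1}\delta\le\delta+\mathbb E_\mu\Delta_\theta .$$
Equivalently, $\langle\theta,\mathbb E_{\nu^\theta}a-\mathbb E_\mu u\rangle\le\delta$.

Averaging (4) over $\mu$ gives $\varrho_i\le2\kappa$ for $\nu^\theta$. For an $s$-sparse $u$ of level $j$, (4) also gives
$$\sum_{i\notin H}\frac{u_i^2}{\mathbb E_{\nu^\theta}a_i^2}\le\frac{2\kappa s}{m_j}.$$
Averaging this over $\mu$ yields $\sum_{i\notin H}\varrho_i\le2\kappa sN$. Thus $\nu^\theta$ satisfies item 2.

Item 2 defines a closed convex subset $\mathcal M'\subseteq\mathcal M$ that does not depend on $\theta$. We have shown that
$$\max_{\theta\in\mathcal L,\ \operatorname{supp}\theta\subseteq H}\ \ \min_{\mathcal M'}\ \langle\theta,\mathbb E_\nu a-\mathbb E_\mu u\rangle\le\delta .$$
The objective is affine in each argument, and both sets are compact and convex. By the minimax theorem, one $\nu$ with moments in $\mathcal M'$ works for all such $\theta$.

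Finally, randomize the signs of $\nu$ outside $H$. This preserves the second moments and the mean on $H$, and makes the mean vanish outside $H$. Item 1 follows by taking $\theta=\ell^H$. ∎

### B.3 Proof of Theorem 2.3

**Lemma B.1.** *In every round, $\mathbb E_{p_t}c_t(z)=0$, $\ \|c_t(z)\|_2\le4s$ for all $z$, and*
$$\mathbb E_{p_t}\|c_t(z)\|^2_{\Sigma_t^{-1}}\le\Gamma:=16\kappa s\,(N+5+\log s).$$

*Proof.* Let $\varepsilon$ be the mass of the dissenting hypotheses. Since $\gamma\le1/4$, step 4 gives
$$\Sigma_t\succeq\frac\gamma\kappa I+\frac14\mathbb E_{p_t}bb^\top+\frac\varepsilon4\mathbb E_\nu aa^\top.\tag{5}$$

Write $c_t(z)=(b(z)-\bar a_t)+c'(z)$, where
$$c'(z)=u-b(z)-\sum_{i\notin V}\frac{r_i}{1-\pi_i}e_i .$$
Both summands have mean zero. All the vectors $b(z)$ are supported on the same $s$ coordinates, so (5) gives
$$\mathbb E_{p_t}\|b-\bar a_t\|^2_{\Sigma_t^{-1}}\le\operatorname{Tr}\big(\Sigma_t^{-1}\mathbb E_{p_t}bb^\top\big)\le4s.\tag{6}$$
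If $s=d$, then $c'=0$ and the lemma follows. Assume $s<d$.

For $i\notin H$, put
$$\beta_i=\frac{p_t(z\text{ dissents and }i\in V)}{1-\pi_i}.$$
A dissenting $V$ omits one of $i_1,\dots,i_s$. Hence $\varepsilon\le s(1-\pi_{i_s})$, and so $\beta_{i_s}\le s$.

Since $\sum_i\pi_i=s$, we have $\pi_{i_{s+n}}\le s/(s+n)$. Thus $\beta_{i_{s+n}}\le s/n$ for $n\ge1$, and $\beta_{i_{s+n}}\le2\pi_{i_{s+n}}$ for $n\ge s$. It follows that
$$\sum_{i\notin H}\beta_i\le s(4+\log s),\qquad\sum_{i\notin H}\beta_i^2\le3s^2.$$
The vector $r$ vanishes on $H$, and $|r_i|/(1-\pi_i)\le\beta_i$ elsewhere. Therefore $\|c_t(z)\|_2\le2\sqrt s+\sqrt3\,s\le4s$.

The vector $c'(z)$ vanishes on $H$. Its part $u-b(z)$ is supported in $V$, and its other part is supported outside $V$. So for $i\notin H$, by Cauchy–Schwarz applied to $r_i$,
$$\mathbb E_{p_t}c_i'^2=\varepsilon\,\mathbb E_\mu u_i^2+\frac{r_i^2}{1-\pi_i}\le(1+\beta_i)\,\varepsilon\,\mathbb E_\mu u_i^2 .$$
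By sign symmetry, the rows of $\mathbb E_\nu aa^\top$ indexed outside $H$ have only diagonal entries. Dropping the middle term of (5) and using Lemma 2.2(2),
$$\mathbb E_{p_t}\|c'\|^2_{\Sigma_t^{-1}}\le4\sum_{i\notin H}(1+\beta_i)\varrho_i\le8\kappa s\,(N+4+\log s).$$
Combine this with (6), using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ and $\kappa\ge1$. ∎

*Proof of Theorem 2.3.* Enlarge $S$ to have size $s$. Take an optimal action supported in $S$, and round it toward zero to obtain a hypothesis $z^*=(S,u^*)$. Since $\|\ell_t\|_\infty\le1$, rounding changes the total loss by at most $1$. Also,
$$\log|\mathcal Z|\le\log\Big[\binom ds(2sT+1)^s\Big]\le s\log(9dT).$$

Fix $t$ and $z$, and let $M_t(z)=(1-X+X^2/2)e^B>0$. We record three facts.

- By (5) and Lemma B.1, $B\le16\eta^2s^2\kappa/\gamma=1$.
- The conditional second moment of $y_t$ is at most $2$, so $\mathbb E_tX^2\le2B$.
- We have $\mathbb E_tX=\eta\langle c_t(z),\ell_t\rangle$. Since $\|\ell_t\|_{\Sigma_t}\le1$, this gives $|\mathbb E_tX|\le\sqrt B\le1$.

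Using $e^B\le1+2B$, we get
$$\mathbb E_tM_t(z)\le(1-\mathbb E_tX+B)(1+2B)\le1-\mathbb E_tX+7B .$$
Let $Z_t=\mathbb E_{z\sim p_t}M_t(z)$. By Lemma B.1, $\mathbb E_t\log Z_t\le\mathbb E_tZ_t-1\le7\eta^2\Gamma$.

In the other direction, $(1-X+X^2/2)(1+X+X^2/2)=1+X^4/4\ge1$. Hence $\log M_t(z)\ge-X-X^2/2+B$. Since $\ell_t$ vanishes outside $S$,
$$\mathbb E_t\log M_t(z^*)\ge-\eta\langle c_t(z^*),\ell_t\rangle=\eta\langle\ell_t,\bar a_t-u^*\rangle .$$

Now $1\ge p_{T+1}(z^*)=|\mathcal Z|^{-1}\prod_t\big(M_t(z^*)/Z_t\big)$. Taking logarithms and expectations,
$$\mathbb E\sum_t\langle\ell_t,\bar a_t-u^*\rangle\le\frac{s\log(9dT)}\eta+7\eta T\Gamma .$$

Finally, $\mathbb E_tA_t=(1-\gamma)\big[\bar a_t+\frac\varepsilon2(\mathbb E_\nu a-\mathbb E_\mu u^H)\big]$. By Lemma 2.2(1), $\mathbb E_t\langle\ell_t,A_t\rangle\le\langle\ell_t,\bar a_t\rangle+\gamma+\delta$. Altogether,
$$\mathrm{Reg}_T\le1+\frac{s^2}4+T\delta+s\sqrt{\kappa T}\,\big[8\log(9dT)+14(N+5+\log s)\big].$$
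The theorem follows because $s^2\le s\sqrt T$. ∎

### B.4 Proofs of Theorem 2.4 and Corollary 2.5

*Theorem 2.4.* The first inequality is Proposition 2.1, and the second is immediate. Write $\Lambda=\Lambda_s(T)\ge\sqrt T$. If $T<s^2$ or $\Lambda\ge T/2$, the trivial bound $2T$ proves the third.

Otherwise let $\delta=2\Lambda/T\in[2/\sqrt T,1]$. Since $T\delta>\Lambda$, definition (2) forces $\sqrt{T\kappa_s(\delta)}\le\Lambda$. Apply Theorem 2.3 with this $\delta$. ∎

*Corollary 2.5.* For sufficiency, the values $\delta\le T^{-1/2}$ contribute at most $\sqrt T$ to (2), and the hypothesis bounds the others.

For necessity, Proposition 2.1 gives $\Lambda_s(T)\le Q\sqrt T$ with $Q=\mathrm{poly}(s,\log(2dT))$. Given $\delta$, take $T=\lceil(2d/\delta)^{C'}\rceil$, where $C'$ is a large constant depending only on that polynomial. Then $T\delta>Q\sqrt T$, so $\kappa_s(\delta)\le Q^2$. ∎

### B.5 Proof of Proposition 2.6

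**(a)** At $\theta=0$ all widths equal one, and $\|a\|_2^2\le d^{\max\{0,1-2/p\}}$ on $\mathcal B_p$. This gives the lower bound. For $p\le2$, the upper bound is the general inequality $\kappa_s\le d$.

For $p>2$, let $H=\operatorname{supp}\theta$. By symmetry, all widths outside $H$ have a common value $\omega$. Let $a$ be a point of the cap attaining one of them. Then $a^H+\omega d^{-1/p}\mathbf 1_{[d]\setminus H}$ also lies in the cap. The point mass there gives $\kappa(\theta,\delta)\le d^{2/p}$.

**(b)** The set is convex because $1-b^p$ is concave in $b$. Taking $b=1/2$ shows that it contains $\frac12\mathcal B_\infty$. By sign symmetry, it suffices to consider $\theta=-\tau e_i$ with $0\le\tau\le1$.

If $i\ge2$, an equal mixture of the minimizers $(0,1,\dots,1)$ and $e_1+e_i$ gives $\kappa(\theta,\delta)\le2$. This includes $\theta=0$. If $i=1$ and $\tau>0$, the point $(1-\delta,\delta^{1/p},\dots,\delta^{1/p})$ gives $\kappa(\theta,\delta)\le\delta^{-2/p}$. Together with $\kappa_2\le d$, this proves the upper bound.

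For the lower bound, take $\theta=-e_1$, so that every width is one. A point with parameter $b$ has $\Delta_\theta(a)\ge b^p$. Therefore
$$\sum_{i\ge2}a_i^2\le\big(b\sqrt{d-1}+1\big)^2\le2(d-1)\Delta_\theta(a)^{2/p}+2 .$$
By Jensen's inequality, every feasible $\nu$ has $\min_{i\ge2}\mathbb E_\nu a_i^2\le2\delta^{2/p}+2/(d-1)$. This proves the estimate for $\kappa_2$. The regret follows from Theorem 2.4, by balancing $T\delta$ with $\sqrt T\delta^{-1/p}$.

**(c)** Use the body of Section 3 for the family $\mathcal I=\{I:[s]\not\subseteq I\text{ or }|I|\le s+1\}$.

If $\|\theta\|_0<s$, pick $j\in[s]$ with $\theta_j=0$. The sets $[d]\setminus\{j\}$ and $\operatorname{supp}\theta\cup\{j\}$ both belong to $\mathcal I$, and each is the support of a minimizer in $\mathcal U$. Mixing these two minimizers gives $\kappa(\theta,\delta)\le2$.

Now let $\theta=\mathbf 1_{[s]}/s$, for which all widths equal one. By Jensen's inequality, we may assume that $\nu$ is supported on $\mathcal U$. Each point of $\mathcal U$ either has gap at least $1/s$, or has at most one nonzero coordinate outside $[s]$. So a feasible $\nu$ has $\min_{i>s}\mathbb E_\nu a_i^2\le s\delta+1/(d-s)$. Letting $\delta\to0$ gives $\kappa^\star_{s+1}\ge d-s$.

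For Remark 4, mixing $\{1\}$ and $[d]\setminus\{1\}$ shows that $\frac12\mathbf 1_{[d]}\in P$. ∎

## C Proof of Section 3

### C.1 Proof of Theorem 3.1

Write $W=W_s(x)\ge\max_iw_i\ge1$. We may assume $W\sqrt{L/T}\le1$, since otherwise the claimed bound exceeds $2T$.

Fix an optimal action $u^*\in\mathcal U$ supported in $S$. Then $w(\operatorname{supp}u^*)\le W$. The set $Y(u^*,J)$ splits into $k$ members of $\mathcal I$ of size at most $s$, so $\mathrm{ch}(u^*)\le kW$.

We use one elementary bound. Let $y=m+\epsilon$, with $|m|\le1$ and $\epsilon$ 1-subgaussian. Since $e^v\le1+v+v^2$ for $v\le3/2$,
$$\mathbb Ee^{\zeta y}\le e^{\zeta m+\zeta^2/2}\le1+\zeta m+3\zeta^2\qquad\text{for }|\zeta|\le1.\tag{7}$$

The entropy term with $j=0$ forces $p_t$ to have full support. In an active round, $\Sigma_t$ is block diagonal. Its block on $F_t$ is the Gram matrix of $(u_i)_{i\in F_t}$ in $L^2(q_t)$, which is positive definite because $q_t(e_i)>0$ for all $i$. The remaining block is diagonal, with entries
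$$\mathbb P_t\big(i\in J_t\setminus Y(U_t,J_t)\big)\ge(1-\gamma_t)x_i/2\ge x_i/4 .$$
In particular, $\mathbb E_t\hat\ell_t=\ell_t$ in active rounds.

Let $\mathcal T_i$ be the set of active rounds with $i\notin F_t$.

**Lemma C.1** (Search)**.** *There is an event $\mathcal E$ of probability at least $1-1/(2T)$ on which $S_t\subseteq S$ for all $t$, and $|\sum_{t\in\mathcal T_i}\ell_{t,i}|\le15w_i\sqrt{TL}$ for all $i$.*

*Proof.* Let $\xi=\pm\sqrt{L/T}/(4w_i)$, so that $|\xi|\le x_i/4$. Whether $t\in\mathcal T_i$ is determined before round $t$. For such $t$, apply (7) with $\zeta=\xi A_{t,i}/(\Sigma_t)_{ii}$ to get
$$\mathbb E_te^{\xi\hat\ell_{t,i}}\le\exp\big(\xi\ell_{t,i}+12\xi^2w_i^2\big).$$
Apply the maximal inequality for nonnegative supermartingales, with a union bound over $i$ and the sign of $\xi$. With probability at least $1-2de^{-L}=1-1/(2T)$,
$$\Big|\sum_{\tau\in\mathcal T_i,\ \tau\le t}(\hat\ell_{\tau,i}-\ell_{\tau,i})\Big|\le\frac L{|\xi|}+12|\xi|w_i^2T=7w_i\sqrt{TL}\qquad\text{for all }i,t .$$

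On this event, no coordinate outside $S$ crosses its threshold. Just before the last round of $\mathcal T_i$, coordinate $i$ has not crossed its threshold. Hence $|\sum_{t\in\mathcal T_i}\ell_{t,i}|\le14w_i\sqrt{TL}+1$. ∎

Let $f_t(u)=\langle\hat\ell_t,u^{F_t}\rangle$, and define the stability term
$$\mathrm{st}_t=\max_p\Big[\mathbb E_{p_t}f_t-\mathbb E_pf_t-\sum_j\eta_j^{-1}\mathrm{KL}(p^j,p_t^j)\Big].$$
It vanishes in idle rounds.

**Lemma C.2** (Stability)**.** *In every active round, $\mathbb E_t\,\mathrm{st}_t\le6\gamma_t$.*

*Proof.* The claim is trivial if $F_t$ is empty. Otherwise, let $(g_i)_{i\in F_t}$ be the Gram–Schmidt orthonormalization of the coordinate functions in $L^2(q_t)$, in the order of step 4. Then $g_i(u)$ depends only on $u^{E_{j(i)}}$. Put
$$K_j(u,u')=\sum_{i\in F_t:\ j(i)=j}g_i(u)g_i(u').$$
By the block structure of $\Sigma_t$, we have $f_t=\sum_jf_{t,j}$, where $f_{t,j}(u)=y_tK_j(u,U_t)$ is a function of $u^{E_j}$.

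We first bound the kernels. Let $Q_i$ be the Gram matrix of the coordinates of $F_t$ up to and including $i$. At $q=q_t$, the derivative of $\log\det Q_i$ with respect to $q(u)$ is the sum of $g_{i'}(u)^2$ over those coordinates $i'$. Since $\mathrm{res}_i$ is a ratio of consecutive Gram determinants, $\partial\log\mathrm{res}_i/\partial q(u)=g_i(u)^2$.

Let $\chi(u)=\sum_j\eta_jK_j(u,u)$, so that $\mathbb E_{q_t}\chi=\gamma_t$. First-order optimality of $\nu$ in step 4 gives
$$\max_u\chi(u)\le\mathbb E_\nu\chi\le\mathbb E_{q_t}\chi/\gamma_t=1 .$$
By Cauchy–Schwarz, $|\eta_jK_j(u,u')|\le1$ for all $j,u,u'$.

Let $\phi(v)=e^{-v}-1+v$. Apply the Gibbs variational formula separately for each $j$, followed by $\log v\le v-1$:
$$\mathrm{st}_t\le\sum_j\eta_j^{-1}\,\mathbb E_{u\sim p_t}\phi\big(\eta_jf_{t,j}(u)\big).$$
By (7) and orthonormality, $\mathbb E_t\phi(\eta_jf_{t,j}(u))\le3\eta_j^2K_j(u,u)$. Since $p_t\le2q_t$, we conclude that $\mathbb E_t\mathrm{st}_t\le3\,\mathbb E_{p_t}\chi\le6\gamma_t$. ∎

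**Lemma C.3** (Regularized leader)**.** *On every run,*
$$\sum_t\big(\mathbb E_{p_t}f_t-f_t(u^*)\big)\le\frac{4LW}\lambda+32\lambda kWT+\sum_t\big(\mathrm{st}_t-32\lambda\,\mathbb E_{p_t}\mathrm{ch}\big).$$

*Proof.* Let $\Phi_t(p)=\psi(p)+\sum_{\tau\le t}\mathbb E_p[f_\tau+32\lambda\,\mathrm{ch}]$. The distribution $p_t$ is an interior minimizer of $\Phi_t(p)-\mathbb E_pf_t$. Hence, for every $p$,
$$\Phi_t(p)=\Phi_{t-1}(p_t)+32\lambda\,\mathbb E_{p_t}\mathrm{ch}+\sum_j\eta_j^{-1}\mathrm{KL}(p^j,p_t^j)+\mathbb E_pf_t .$$
It follows that
$$\min\Phi_t\ge\min\Phi_{t-1}+32\lambda\,\mathbb E_{p_t}\mathrm{ch}+\mathbb E_{p_t}f_t-\mathrm{st}_t .$$
Sum over $t$, and bound $\min\Phi_T$ by its value at the point mass on $u^*$.

It remains to bound the range of $\psi$. We have $\sum_{j\le j(i)}\eta_j^{-1}\le2w_i/\lambda$, so $\psi$ is at most $2LW/\lambda$ at that point mass. Also $\sum_v(2d)^{-\|v\|_0}\le(1+1/d)^d\le e$, so $\min\psi\ge-\sum_j\eta_j^{-1}\ge-2W/\lambda$. The claim follows from $L\ge1$ and $\mathrm{ch}(u^*)\le kW$. ∎

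**Putting the bounds together.** In an active round, $\mathbb E_tA_t=\mathbb E_{q_t}u^{F_t}$. Therefore
$$\mathbb E_t\langle\ell_t,A_t-u^*\rangle\le2\gamma_t+\mathbb E_t\big[\mathbb E_{p_t}f_t-f_t(u^*)\big]-\sum_{i\notin F_t}\ell_{t,i}u_i^* .$$
Summed over the active rounds, the last term equals $-\sum_iu_i^*\sum_{t\in\mathcal T_i}\ell_{t,i}$. By Lemma C.1, this is at most $15W\sqrt{TL}$ on $\mathcal E$, and it is always at most $T$.

An idle round has $\gamma_t>1/2$ and costs at most $1$. Lemmas C.2 and C.3 now give
$$\mathrm{Reg}_T\le\frac{4LW}\lambda+32\lambda kWT+15W\sqrt{TL}+\frac12+\mathbb E\sum_t\Big(8\min\{\gamma_t,1\}-32\lambda\,\mathbb E_{p_t}\mathrm{ch}\Big).$$

To bound $\gamma_t$, note that $\eta_{j(i)}\le2\lambda x_iw_i$. The relevant coordinates satisfy
$$\sum_{i\in S}x_iw_i=\mathbb E\,w(J\cap S)\le W .$$
The blocked coordinates satisfy, by step 2,
$$\sum_{i\in F_t\setminus S_t}x_iw_i\le2\sum_iw_i\,\mathbb P_{u\sim p_t,J}\big(i\in Y(u,J)\big)=2\,\mathbb E_{p_t}\mathrm{ch}.$$
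So on $\mathcal E$ we have $8\gamma_t-32\lambda\,\mathbb E_{p_t}\mathrm{ch}\le16\lambda W$. The complement of $\mathcal E$ contributes at most $8T/(2T)=4$. Substituting $\lambda=\sqrt{L/(kT)}$,
$$\mathrm{Reg}_T\le(4+32+15+16)\,W\sqrt{kTL}+4.5\le72\,W\sqrt{kTL}.\qquad∎$$

### C.2 Proof of Theorem 3.2

Let $x^*$ minimize $W_s(x)$ over $P$. Its entries are positive. Put $W=W_s$ and $w_i=(x_i^*)^{-1/2}$, and number the coordinates so that $w_1\ge\dots\ge w_d$.

The function $W_s(\cdot)$ is a maximum of finitely many smooth convex functions. Its optimality condition at $x^*$ provides a convex combination $h$ of the indicators of maximizing sets in (3) such that
$$\sum_ih_iw_i=W,\qquad\sum_ih_iw_i^3x_i\le\sum_ih_iw_i^3x_i^*=W\quad\text{for all }x\in P.\tag{8}$$
In particular, $h\in P$ and $\sum_ih_i\le s$.

Let $\alpha=1/(4k)$ and $\beta=1/(5\max\{\sqrt T,W\})$. Form a random set $R$ by including each $i$ independently with probability $\alpha h_i$. With independent uniform signs $\sigma_i$, put $\theta_i=\beta w_i\sigma_i\mathbf 1\{i\in R\}$.

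On the event $\mathcal G=\{|R|\le s\}$, the vector $\theta$ is $s$-sparse and lies in $\mathcal L$, because $\beta W\le1$. Fix an algorithm and run it on $\theta$, whether or not $\mathcal G$ holds. Its worst-case regret is at least
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,T\max_{a\in\mathcal A}\langle-\theta,a\rangle\Big]-\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_t\langle-\theta,A_t\rangle\Big].\tag{9}$$

**The comparator's gain.** Scan $R$ in increasing order, and keep each element whose addition leaves the kept set in $\mathcal I$. Let $G_n$ be the set kept among $[n]$. Then
$$\mathbb P(i\in G_i)=\alpha h_i\,\mathbb P\big(G_{i-1}\cup\{i\}\in\mathcal I\big).$$

If $i\le n$ and $G_{i-1}\cup\{i\}\notin\mathcal I$, then $G_n\cup\{i\}\notin\mathcal I$. For any $J\in\mathcal I$, every $i\in J$ with the latter property belongs to $Y(G_n,J)$. Since $h\in P$, such coordinates have total $h$-mass at most $k|G_n|$. Hence
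$$\mathbb E|G_n|\ge\alpha h([n])-\alpha k\,\mathbb E|G_n|,\qquad\text{so}\qquad\mathbb E|G_n|\ge\tfrac45\alpha h([n]).$$
Summation by parts gives $\mathbb E\,w(G_d)\ge\frac45\alpha W$.

By Markov's inequality, $\mathbb P(|R\setminus\{i\}|\ge s)\le\alpha\le1/4$. By independence, $\mathbb E[w(R)\mathbf 1_{\mathcal G^c}]\le\alpha W/4$. The first term of (9) is therefore at least $\frac{11}{20}\alpha\beta TW$.

**The learner's gain.** Put $N_i=\sum_tA_{t,i}^2$ and $x_i=\mathbb EN_i/T$. Then $x\in P$, because $(a_i^2)_i\in P$ for every $a\in\mathcal A$.

Fix $i$ and condition on all other entries of $\theta$. Let $\mathbb E_0$ and $\mathbb E_\pm$ refer to $\theta_i=0$ and $\theta_i=\pm\beta w_i$. By the chain rule and Pinsker's inequality,
$$\Big|\mathbb E_\pm\sum_tA_{t,i}-\mathbb E_0\sum_tA_{t,i}\Big|\le T\beta w_i\sqrt{\mathbb E_0N_i}.$$
The $\mathbb E_0$ terms cancel when we average over $\sigma_i$, and $\mathcal G$ does not depend on $\sigma_i$. Moreover, $\mathbb E[N_i\mid i\notin R]\le\frac43Tx_i$.

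By Jensen's inequality, Cauchy–Schwarz and (8), the second term of (9) is at most
$$\alpha\beta^2T\sqrt{4T/3}\,\sum_ih_iw_i^2\sqrt{x_i}\ \le\ \alpha\beta^2T\sqrt{4T/3}\;W\ \le\ \tfrac14\alpha\beta TW .$$

Thus (9) is at least $\frac3{10}\alpha\beta TW=\frac3{200k}\min\{T,W\sqrt T\}$, which proves the theorem. ∎

### C.3 Proof of Corollary 3.3

Let $x^*$ be the principal partition vector, $w_i=(x_i^*)^{-1/2}$, and $s'=\min\{s,\mathrm{rk}[d]\}$. An independent set has at most $\mathrm{rk}\,C_l$ elements in $C_l$. Its $n$-th largest weight is therefore at most $\sqrt{\rho_n}$, and $W_s(x^*)\le\sum_{n\le s'}\sqrt{\rho_n}$.

Conversely, let $\tau_l$ be the fraction of the copies of $\rho^{(l)}$ that occur among $\rho_1,\dots,\rho_{s'}$. Put $h_i=\tau_lx_i^*$ for $i\in C_l\setminus C_{l-1}$. Then $h(F)\le\min\{s,\mathrm{rk}\,F\}$ for every $F\subseteq[d]$.

By Edmonds (1970), the independence polytope of a matroid consists of the nonnegative vectors that satisfy all its rank inequalities. Applied to the matroid truncated at size $s$, this shows that $h$ is a mixture of indicators of independent sets of size at most $s$. So for every positive $x\in P$, by convexity,
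$$W_s(x)\ge\sum_ih_ix_i^{-1/2}\ge\sum_ih_iw_i-\frac12\sum_ih_iw_i^3(x_i-x_i^*).$$

On $C_l\setminus C_{l-1}$, the coefficient $h_iw_i^3$ equals $\tau_l\sqrt{\rho^{(l)}}$, which is nonnegative and nonincreasing in $l$. Also $x(C_l)\le\mathrm{rk}\,C_l=x^*(C_l)$. Summation by parts shows that the last sum is nonpositive. Hence
$$W_s(x)\ge\sum_ih_iw_i=\sum_{n\le s'}\sqrt{\rho_n}.$$
The optimality statement follows from Theorems 3.1 and 3.2 with $k=1$, together with $\mathrm{Reg}_T\le2T$. ∎
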